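\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf Quantitative Resilience of Linear Systems Within a Factor $n+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that loses control authority over some of its actuators may still reach its target, but later. Quantitative resilience measures the worst such slowdown over all initial states. The Lyapunov lower bound known for linear systems requires a stable drift and full actuation, and it can be arbitrarily conservative already in dimension two. We assume only that the input sets are compact and convex and that the remaining actuators can cancel the malfunctioning ones. We derive an exact formula for quantitative resilience, and from it a lower and an upper bound whose ratio is at most $n+1$ in dimension $n$. For stable, fully actuated systems with unit bounded inputs, a fixed number of lost actuators and a fixed margin of control authority, we obtain a ratio $O(n)$ in randomized polynomial time. This order is essentially optimal: in the same class, with one lost actuator and margin $1/2$, the ratio $n^{1-\varepsilon}$ is NP-hard to achieve for every $\varepsilon>0$. Finally, we find the exact quantitative resilience of a temperature control benchmark.
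\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

An actuator that stops obeying its controller can keep pushing with its full strength. Even when the other actuators are able to compensate, two questions remain: how much slower can the system become, and how accurately can this slowdown be predicted? Following Bouvier and Ornik \cite{BO}, we measure it by the \textit{quantitative resilience} $r_q$, the smallest ratio between the optimal reach times of the nominal and of the malfunctioning system.

This notion was introduced for driftless systems in \cite{driftless}. When such a system loses one actuator, the Maximax Minimax Quotient Theorem \cite{maximax} shows that the worst direction of travel is that of the lost actuator, so that $r_q$ can be computed exactly. The approach was carried over to generalized integrators in \cite{integrators}.

For a general drift, the closest results are the main theorem of \cite{BO} and its counterpart in the journal article \cite{BO_journal}. They estimate each of the two reach times with a quadratic Lyapunov function, and then divide the estimates. The resulting lower bound requires a Hurwitz drift and full actuation, and nothing controls its distance to $r_q$. On the example of \cite{BO} the method yields $0.097 \leq r_q \leq 2.79$, although $r_q \leq 1$ always holds. Subsequent work has turned to networks \cite{networks} and to metrics based on control energy \cite{energetic}.

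We compare the two systems directly. Suppose that the controller ignores the malfunction until the nominal arrival time, and only then corrects the accumulated error. We show that this policy achieves the optimal worst-case slowdown. The accumulated error is an average of impulse responses of the lost actuators. Conversely, after a suitable delay, each impulse response is an error accumulated over a time at most $n+1$ times longer. Thus, as in \cite{maximax}, it is enough to test states generated by the lost actuators.

Our contribution has two parts. First, for any drift matrix and any compact convex input sets allowing the malfunction to be canceled, we determine $r_q$ within a factor $n+1$ (Theorem~\ref{thm:main}). Our lower bound is at least as large as the one that the argument of \cite{BO} gives with any Lyapunov function, and it is exact under an invariance condition (Theorem~\ref{thm:compare}). Second, we determine how well $r_q$ can be approximated efficiently for Hurwitz, fully actuated systems with unit bounded inputs, a fixed number of lost actuators and a fixed margin of authority. A randomized polynomial-time algorithm achieves a factor $O(n)$ (Theorem~\ref{thm:algo}), whereas a factor $n^{1-\varepsilon}$ is NP-hard, already with one lost actuator and margin $1/2$ (Theorem~\ref{thm:hard}).

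Section~\ref{sec:problem} formulates our two problems, and Section~\ref{sec:prelim} gathers two tools. The bounds are established in Section~\ref{sec:quantitative}, and their computational optimality in Section~\ref{sec:complexity}. Section~\ref{sec:results} returns to the temperature control system of \cite{BO}.

\textit{Notation:} The interior and boundary of a set $X$ are $\interior(X)$ and $\partial X$, and sums of sets are Minkowski sums. We write $u(\cdot) \in \mathcal{U}$ for a measurable signal with values in $\mathcal{U}$. For $P \succ 0$, $\|x\|_P^2 := x^\top P x$. The zonotope generated by $Y \in \mathbb{R}^{n \times k}$ is $Y[-1,1]^k$, and its support function is $\eta \mapsto \|Y^\top \eta\|_1$. The vector of ones is $\mathbf{1}$, the Kronecker product is $\otimes$, and $1/\infty := 0$.

\section{PROBLEM STATEMENT}\label{sec:problem}

The nominal system is
\begin{equation}\label{eq:nominal}
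\dot x = Ax + \bar B \bar u, \quad x(0) = x_0 \in \mathbb{R}^n, \quad \bar u(\cdot) \in \bar{\mathcal{U}},
\end{equation}
where $\bar B = [B\ C]$, $\bar{\mathcal{U}} = \mathcal{U} \times \mathcal{W}$, and the sets $\mathcal{U} \subseteq \mathbb{R}^m$ and $\mathcal{W} \subseteq \mathbb{R}^p$ are nonempty, compact and convex. Once authority over the last $p$ actuators is lost, it becomes
\begin{equation}\label{eq:malf}
\dot x = Ax + Bu + Cw, \quad x(0) = x_0,
\end{equation}
with the control $u(\cdot) \in \mathcal{U}$ and the undesirable input $w(\cdot) \in \mathcal{W}$. We will use the compact convex sets
\begin{align*}
\mathcal{Z} &:= \{ z \in \mathbb{R}^n : z - Cw \in B\mathcal{U} \text{ for all } w \in \mathcal{W} \},\\
\mathcal{D} &:= \{ Cw - Cw' : w, w' \in \mathcal{W} \}.
\end{align*}
The first is the authority left after canceling the malfunction. The second contains the possible differences between the actual and intended outputs of the lost actuators, and it is symmetric. \textit{Throughout the paper we assume that $0 \in \mathcal{Z}$.}

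\begin{definition}
A \textit{strategy} is a map $\alpha$ assigning a control $u(\cdot) \in \mathcal{U}$ to each $w(\cdot) \in \mathcal{W}$. It is \textit{causal} if, for every $t$, inputs that agree almost everywhere on $[0,t]$ receive controls that agree almost everywhere on $[0,t]$.
\end{definition}

The \textit{nominal} and \textit{malfunctioning reach times} are
\begin{align}
T_N^*(x_0) &:= \inf_{\bar u(\cdot)}\, \inf \{ T \geq 0 : x(T) = 0 \text{ in \eqref{eq:nominal}} \}, \nonumber\\
T_M^*(x_0) &:= \inf_{\alpha}\, \sup_{w(\cdot)}\, \inf \{ T \geq 0 : x(T) = 0 \text{ in \eqref{eq:malf}} \}. \label{eq:TM}
\end{align}
If all strategies are allowed, \eqref{eq:TM} is the quantity $\sup_w \inf_u$ of \cite{BO}. If only causal strategies are allowed, it describes a controller with no knowledge of the future. We fix either convention, and all our results hold for both. The \textit{quantitative resilience} is
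\begin{equation*}
r_q := \inf \left\{ \frac{T_N^*(x_0)}{T_M^*(x_0)} : T_N^*(x_0) < \infty \right\} \in [0,1],
\end{equation*}
where the ratio is $1$ at $x_0 = 0$.

To recall the known bounds, let $\bar{\mathcal{U}} = [-1,1]^{m+p}$, $0 \in \interior(\mathcal{Z})$, and $A^\top P + PA = -Q$ with $P, Q \succ 0$. Let $z_{max}^P$ and $b_{max}^P$ be the largest $P$-norms on $\mathcal{Z}$ and $\bar B \bar{\mathcal{U}}$, and let $z_{min}^P$ and $b_{min}^P$ be the smallest ones on $\partial \mathcal{Z}$ and $\bar B\, \partial \bar{\mathcal{U}}$. With $\varrho := \lambda_{min}^P \lambda_{min}^Q / (\lambda_{max}^P \lambda_{max}^Q)$ formed from the extreme eigenvalues, the proofs of Theorems~4 and 5 of \cite{BO} give
\begin{equation}\label{eq:old}
\min\left( \varrho,\ \frac{z_{min}^P}{b_{max}^P} \right) \leq r_q \leq \max\left( \frac{1}{\varrho},\ \frac{z_{max}^P}{b_{min}^P} \right).
\end{equation}
The lower bound is printed in \cite{BO} with a maximum, but Remark~\ref{rmk:examples} shows that it fails in that form.

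\begin{problem}\label{prob:bounds}
Find lower and upper bounds on $r_q$ whose ratio depends only on $n$ and is small.
\end{problem}

\begin{problem}\label{prob:complexity}
Find the best ratio that bounds computable in polynomial time can guarantee.
\end{problem}

\section{PRELIMINARIES}\label{sec:prelim}

We first describe the sets $\mathcal{R}(T) := \{ x_0 : T_M^*(x_0) \leq T \}$ for $T \geq 0$. Statement (a) below is the elementary half of H\'ajek's duality theorem \cite{Hajek}. We do not use the other half.

\begin{proposition}\label{prop:R}
(a) For every $z(\cdot) \in \mathcal{Z}$, some causal strategy turns \eqref{eq:malf} into $\dot x = Ax + z$.

(b) The set $\mathcal{R}(T)$ is closed and convex, and $x_0 \in \mathcal{R}(T)$ if and only if some strategy gives $x(T) = 0$ for all $w(\cdot)$.

(c) For all $\tau \geq 0$, $T_M^*(x_0) \leq \tau + T_M^*(e^{A\tau} x_0)$.
\end{proposition}
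\begin{proof}
For (a), let $u(t)$ be the element of least norm of $\mathcal{U}$ with $Bu(t) = z(t) - Cw(t)$, which is a measurable choice. Using $z = 0$ on $[0,\tau]$ gives (c).

For (b), endow the set of controls with the weak$^*$ topology of $L^\infty$. By Tychonoff's theorem the set of strategies is compact, and the causal ones form a closed convex subset. Let $\Omega(T)$ be the set of pairs $(x_0, \alpha)$ for which $x(t) = 0$ for all $t \geq T$ and all $w(\cdot)$. It is closed and convex, since $x(t)$ is continuous and affine in $(x_0, \alpha)$.

Let $x_0 \in \mathcal{R}(T)$ and $T' > T$. Some strategy always visits the origin before time $T'$. Switching to $z = 0$ at the first visit preserves causality, and shows that $\{ \alpha : (x_0,\alpha) \in \Omega(T') \}$ is not empty. These compact sets are nested, so they have a common element $\alpha$, and $(x_0, \alpha) \in \Omega(T)$ by continuity of the trajectories. Conversely, a strategy that always gives $x(T) = 0$ shows that $T_M^*(x_0) \leq T$. Hence $\mathcal{R}(T)$ is the projection of $\Omega(T)$ along a compact factor, so it is closed and convex.
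\end{proof}

From now on, $d \leq n$ is the degree of the minimal polynomial of $A$. The next result says that a well-timed impulse of size $\theta$ has the same effect as a unit bounded input of duration $d\theta$. Its proof adapts the averaging argument behind the pointwise Nikolskii inequality of Borwein and Erd\'elyi \cite{BE}. The same kind of estimate bounds the total sensitivity in sampling theory \cite{LS}.

\begin{proposition}\label{prop:impulse}
For every $\theta > 0$ there are $\tau \in [0, d\theta]$ and $\gamma(\cdot) \in [-1,1]$ such that
\begin{equation*}
\theta e^{A\tau} = \int_0^{d\theta} \gamma(s) e^{As}\, ds.
\end{equation*}
\end{proposition}
\begin{proof}
The real polynomials in $A$ form a space $\mathbb{A}$ of dimension $d$ containing every $e^{As}$. As $\gamma$ varies, the integrals above form a compact convex subset of $\mathbb{A}$. Its support function at a linear form $\ell$ is $\|\ell\| := \int_0^{d\theta} |\ell(e^{As})|\, ds$. This is a norm on the dual of $\mathbb{A}$, because differentiating $\ell(e^{As}) = 0$ gives $\ell(A^k) = 0$ for all $k \geq 0$.

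By Auerbach's lemma, this normed space has a basis $\ell_1, \dots, \ell_d$ of unit vectors in which all coordinates of any $\ell$ are at most $\|\ell\|$ in absolute value. The function $\sum_i |\ell_i(e^{As})|$ has mean $1/\theta$ on $[0, d\theta]$, so it is at most $1/\theta$ at some $\tau$. Then $\ell(\theta e^{A\tau}) \leq \|\ell\|$ for all $\ell$, which places $\theta e^{A\tau}$ in the convex set.
\end{proof}

\section{QUANTITATIVE RESILIENCE}\label{sec:quantitative}

For $L > 0$, let $\mathcal{N}(L)$ be the set of states that \eqref{eq:nominal} can drive to the origin at time $L$. We will compare it with the set of errors that the malfunction can accumulate during that time,
\begin{equation*}
\mathcal{E}(L) := \left\{ \int_0^L e^{At} v(t)\, dt : v(\cdot) \in \mathcal{D} \right\}.
\end{equation*}

\subsection{Nominal reach time}

We begin by locating the malfunctioning system at the moment when the nominal one would have arrived.

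\begin{proposition}\label{prop:nominal}
The following hold for system \eqref{eq:malf}.

(a) For every $x_0 \in \mathcal{N}(L)$ there is a control $u(\cdot)$ such that $x(L) \in \mathcal{E}(L)$ for all $w(\cdot)$.

(b) For every $\eta \in \mathbb{R}^n$ there are $x_0 \in \mathcal{N}(L)$ and an input $w^+(\cdot)$ such that $\eta^\top x(L) \geq \eta^\top y$ for all $u(\cdot)$ and all $y \in \mathcal{E}(L)$.
\end{proposition}
\begin{proof}
If $\bar u = (u^-, w^-)$ drives $x_0$ to the origin at time $L$, then any other pair $(u,w)$ gives
\begin{equation}\label{eq:difference}
x(L) = \int_0^L e^{A(L-s)} \big( B(u - u^-) + C(w - w^-) \big)(s)\, ds.
\end{equation}
Taking $u = u^-$ proves (a). For (b), choose measurably $u^-(s)$ minimizing $\eta^\top e^{A(L-s)} Bu$ over $\mathcal{U}$. Likewise, let $w^-(s)$ minimize and $w^+(s)$ maximize $\eta^\top e^{A(L-s)} Cw$ over $\mathcal{W}$. Set $x_0 := -\int_0^L e^{-As}(Bu^- + Cw^-)(s)\, ds \in \mathcal{N}(L)$, and multiply \eqref{eq:difference} by $\eta^\top$ with $w = w^+$. The term containing $B$ is nonnegative, and the term containing $C$ equals $\max_{v \in \mathcal{D}} \eta^\top e^{A(L-s)} v$.
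\end{proof}

\subsection{Malfunctioning reach time}

The largest delay over $\mathcal{N}(L)$ turns out to be exactly the largest time needed to recover from an error in $\mathcal{E}(L)$.

\begin{proposition}\label{prop:delay}
For all $L > 0$ and $T \geq 0$,
\begin{equation*}
\mathcal{N}(L) \subseteq \mathcal{R}(L+T) \iff \mathcal{E}(L) \subseteq \mathcal{R}(T).
\end{equation*}
\end{proposition}
\begin{proof}
If $\mathcal{E}(L) \subseteq \mathcal{R}(T)$, apply the control of Proposition~\ref{prop:nominal}(a) until time $L$, and then a strategy that drives $x(L)$ to the origin in time $T$. This concatenation preserves causality.

Conversely, let $\mathcal{N}(L) \subseteq \mathcal{R}(L+T)$ and suppose that $y \in \mathcal{E}(L) \setminus \mathcal{R}(T)$. Consider first causal strategies. By Proposition~\ref{prop:R}(b), some $\eta$ satisfies $\eta^\top y > \eta^\top x$ for all $x \in \mathcal{R}(T)$. Take $x_0$ and $w^+$ from Proposition~\ref{prop:nominal}(b), and a causal strategy that always gives $x(L+T) = 0$. All inputs equal to $w^+$ on $[0,L]$ lead to the same state $x(L)$, and the continuation of the strategy shows that $x(L) \in \mathcal{R}(T)$. This contradicts $\eta^\top x(L) \geq \eta^\top y$.

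If all strategies are allowed, there is one input $w'(\cdot)$ against which $y$ cannot be driven to the origin at time $T$. The states for which this is possible form a compact convex set $\mathcal{R}'$, and we choose $\eta$ with $\eta^\top y > \eta^\top x$ for all $x \in \mathcal{R}'$. Take $x_0$ and $w^+$ as before, and let $w^+$ be followed by $w'$ at time $L$. Some control gives $x(L+T) = 0$, so $x(L) \in \mathcal{R}'$, which is the same contradiction.
\end{proof}

\subsection{Bounding Quantitative Resilience}

We can now remove the nominal reach time from the definition of $r_q$.

\begin{theorem}\label{thm:exact}
If $0 \in \mathcal{Z}$, then
\begin{equation*}
\frac{1}{r_q} = 1 + \sup_{L > 0}\ \sup_{y \in \mathcal{E}(L)} \frac{T_M^*(y)}{L}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $1 \leq K < \infty$. By definition, $1/r_q \leq K$ if and only if $\mathcal{N}(L) \subseteq \mathcal{R}(KL)$ for all $L > 0$. By Proposition~\ref{prop:delay}, this is equivalent to $\mathcal{E}(L) \subseteq \mathcal{R}\big((K-1)L\big)$ for all $L > 0$.
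\end{proof}

The set $\mathcal{E}(L)$ generally has dimension $n$, even when $p = 1$. We replace it with impulse responses, and define the \textit{recovery index}
\begin{equation*}
\sigma := \sup \left\{ \frac{T_M^*(\theta e^{At} v)}{\theta} : \theta > 0,\ 0 \leq t \leq \theta,\ v \in \mathcal{D} \right\}.
\end{equation*}
Since the sets $\mathcal{R}(T)$ are convex, only the extreme points of $\mathcal{D}$ matter. If $\mathcal{W} = [-1,1]$, these are $\pm 2C$, and the supremum runs over two scalars in any dimension. Our main result is the following.

\begin{theorem}\label{thm:main}
If $0 \in \mathcal{Z}$, then for every matrix $A$,
\begin{equation}\label{eq:main}
\frac{1}{1+\sigma}\ \leq\ r_q\ \leq\ \frac{d+1}{1+\sigma}\ \leq\ \frac{n+1}{1+\sigma}.
\end{equation}
In particular, $r_q > 0$ if and only if $\sigma < \infty$.
\end{theorem}
\begin{proof}
For the lower bound we may assume $\sigma < \infty$. Any $y \in \mathcal{E}(L)$ is the average over $t \in [0,L]$ of states $L e^{At} v(t)$, all of which belong to $\mathcal{R}(\sigma L)$. This set is closed and convex, so it contains $y$. Theorem~\ref{thm:exact} then gives $1/r_q \leq 1 + \sigma$.

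For the upper bound we may assume $K := 1/r_q < \infty$. Let $\theta > 0$, $t \geq 0$ and $v \in \mathcal{D}$, and take $\tau$ and $\gamma$ from Proposition~\ref{prop:impulse}. Since $\mathcal{D}$ is convex and symmetric, it contains $0$ and every $\gamma(s) v$. Therefore
\begin{equation*}
\theta e^{A(\tau + t)} v = \int_t^{t + d\theta} e^{As} \gamma(s-t) v\, ds\ \in\ \mathcal{E}(t + d\theta).
\end{equation*}
By Theorem~\ref{thm:exact}, the malfunctioning reach time of this state is at most $(K-1)(t + d\theta)$. Proposition~\ref{prop:R}(c) and $\tau \leq d\theta$ now yield
\begin{equation}\label{eq:recovery}
T_M^*(\theta e^{At} v) \leq K d\, \theta + (K-1)\, t.
\end{equation}
Restricting to $t \leq \theta$, we obtain $1 + \sigma \leq (d+1) K$.
\end{proof}

To compare \eqref{eq:main} with \eqref{eq:old}, we introduce two geometric quantities that involve no reach time:
\begin{align*}
\sigma_0 &:= \inf \{ s > 0 : \mathcal{D} \subseteq s \mathcal{Z} \},\\
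\sigma_\infty &:= \inf \{ s > 0 : e^{At} \mathcal{D} \subseteq s \mathcal{Z} \text{ for all } t \geq 0 \}.
\end{align*}

\begin{theorem}\label{thm:compare}
If $0 \in \mathcal{Z}$, then
\begin{equation}\label{eq:chain}
\frac{1}{1+\sigma_\infty} \leq \frac{1}{1+\sigma} \leq r_q \leq \frac{1}{1+\sigma_0},
\end{equation}
with equality throughout when $\sigma_\infty = \sigma_0$. If moreover $0 \in \interior(\mathcal{Z})$, $P \succ 0$ and $A^\top P + PA \preceq 0$, then
\begin{equation}\label{eq:lyap}
\frac{z_{min}^P}{b_{max}^P} \leq \frac{1}{1+\sigma_\infty} \quad \text{and} \quad \frac{1}{1+\sigma_0} \leq \frac{z_{max}^P}{b_{max}^P}.
\end{equation}
\end{theorem}
\begin{proof}
Let $v \in \mathcal{D}$ and $s > 0$. From $x_0 = \theta e^{At} v$, the signal $z(t') = -e^{A(t+t')} v / s$ produces $x(t') = (\theta - t'/s) e^{A(t+t')} v$. By Proposition~\ref{prop:R}(a),
\begin{equation}\label{eq:straight}
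\begin{split}
&e^{At'} \mathcal{D} \subseteq s\mathcal{Z} \ \text{ for all } t' \in [t,\, t + s\theta] \\
&\qquad \Longrightarrow\quad T_M^*(\theta e^{At} v) \leq s\theta.
\end{split}
\end{equation}
Hence $\sigma \leq \sigma_\infty$.

Next, assume $r_q > 0$ and let $s > 1/r_q - 1$, $v \in \mathcal{D}$ and $w \in \mathcal{W}$. By Theorem~\ref{thm:exact}, the state $\int_0^L e^{At} v\, dt$ can be driven to the origin at time $sL$ against the constant input $w$. If $u_L \in \mathcal{U}$ is the mean of the control used, then $v + s(Bu_L + Cw) = O(L)$ as $L \to 0$. Since $B\mathcal{U}$ is closed, $-v/s - Cw \in B\mathcal{U}$. Thus $\mathcal{D} \subseteq s\mathcal{Z}$, which completes the proof of \eqref{eq:chain}.

For \eqref{eq:lyap}, let $\delta$ be the largest $P$-norm on $\mathcal{D}$. The flow $e^{At}$ does not increase the $P$-norm, and $\mathcal{Z}$ contains the $P$-ball of radius $z_{min}^P$, so $\sigma_\infty \leq \delta / z_{min}^P$. Writing $z + Cw - Cw' = (z - Cw') + Cw$ shows that $\mathcal{Z} + \mathcal{D} \subseteq \bar B \bar{\mathcal{U}}$. Hence $z_{min}^P + \delta \leq b_{max}^P$, and the first inequality follows.

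Finally, let $\mathcal{D} \subseteq s\mathcal{Z}$. For all $u \in \mathcal{U}$ and $w, w' \in \mathcal{W}$, the vector $Bu + Cw - (1+s)Cw'$ equals
\begin{equation*}
Bu + s\left( \frac{Cw - Cw'}{s} - Cw' \right) \in (1+s) B\mathcal{U}.
\end{equation*}
Thus $\bar B \bar{\mathcal{U}} \subseteq (1+s)\mathcal{Z}$ and $b_{max}^P \leq (1+s) z_{max}^P$.
\end{proof}

Both sides of \eqref{eq:old} are therefore improved for every pair $(P,Q)$, and the term $\varrho$ is never needed. For $A = 0$ we have $\sigma_\infty = \sigma_0$, so \eqref{eq:chain} is exact, in agreement with \cite{maximax}.

\begin{remark}\label{rmk:examples}
Take unit bounded inputs. For the scalar system $\dot x = -x + 2u + w$ we have $\sigma_0 = \sigma_\infty = 2$, so $r_q = 1/3$, whereas $\varrho = 1$. This is why \eqref{eq:old} is stated with a minimum.

The gain over \eqref{eq:old} is unbounded even for $n = 2$. For $h > 0$, let
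\begin{equation*}
A = \begin{pmatrix} -1 & h \\ 0 & -1 \end{pmatrix}, \quad B = 2I, \quad C = \begin{pmatrix} 0 \\ 1 \end{pmatrix}.
\end{equation*}
Then $\mathcal{Z} = [-2,2] \times [-1,1]$ and $\sigma_0 = 2$. Taking $t = 1$ gives $\sigma_\infty \geq h/e$, so $z_{min}^P / b_{max}^P \leq e/h$ for every admissible $P$. Now start from $2\theta e^{At} C$ with $t \leq \theta$, and apply $z(t') = e^{-t-t'} \zeta(t') C$ with $|\zeta| \leq 1$. The variable $y := e^{t+t'} x_1 / h$ obeys $\ddot y = \zeta$, $y(0) = 2\theta t$ and $\dot y(0) = 2\theta$. This double integrator reaches the origin in time $2\theta + 2\sqrt{2\theta t + 2\theta^2} \leq 6\theta$. By symmetry and convexity $\sigma \leq 6$, so $1/7 \leq r_q \leq 1/3$ for all $h$.
\end{remark}

\begin{remark}
Since $\mathcal{U}$ need not be symmetric, Theorems~\ref{thm:exact} and \ref{thm:main} also cover every target with $-Ax_{goal} \in \mathcal{Z}$. It suffices to move the origin to $x_{goal}$ and to append $Ax_{goal}$ to $B$ as a column whose input is fixed at $1$.
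\end{remark}

Theorem~\ref{thm:main} answers Problem~\ref{prob:bounds}. However, $\sigma$ is still defined through the value of a game, which brings us to Problem~\ref{prob:complexity}.

\section{COMPUTATIONAL COMPLEXITY}\label{sec:complexity}

In this section $\bar{\mathcal{U}} = [-1,1]^{m+p}$, and algorithms receive rational data written in binary.

\begin{definition}
For $0 \leq \mu < 1$, system \eqref{eq:malf} is \textit{$\mu$-regular} if $A$ is Hurwitz, $\rank(B) = n$ and $C\mathcal{W} \subseteq \mu B\mathcal{U}$. We call $1-\mu$ its \textit{margin}.
\end{definition}

For such a system $\mathcal{Z}$ contains $\mathcal{Y} := (1-\mu) B\mathcal{U}$, so the hypotheses of \eqref{eq:old} hold.

\subsection{Approximation algorithm}

Inequality \eqref{eq:recovery} is affine in the size of the impulse. Hence we only need to know reachable sets up to a constant dilation. We represent them by zonotopes, as is done in \cite{BO_journal}, and keep the number of generators small by $\ell_1$ sampling.

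We use the following weak form of the sampling theorems of \cite{DDHKM, CP}. Given a matrix $Y$ with $n$ rows and $\epsilon \in (0,1)$, a randomized algorithm finds, in time polynomial in the size of $Y$ and in $1/\epsilon$, a matrix $Y'$ whose number of columns is polynomial in $n/\epsilon$. With probability at least $1-\epsilon$, the values $\|Y^\top \eta\|_1$ and $\|Y'^\top \eta\|_1$ are within a factor $1+\epsilon$ of each other for all $\eta$.

\begin{theorem}\label{thm:algo}
There is a randomized algorithm that receives $\mu$ and a $\mu$-regular system, runs in time $2^p$ times a polynomial in the length of the data, and returns with probability at least $2/3$ a number $\hat r$ such that
\begin{equation*}
\hat r\ \leq\ r_q\ \leq\ \frac{71\, n}{1-\mu}\, \hat r.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\mathcal{S}(T) := \{ \int_0^T e^{At} y(t)\, dt : y(\cdot) \in \mathcal{Y} \}$. This set is symmetric, convex and nondecreasing in $T$. Using Proposition~\ref{prop:R}(a) for the first implication and $w = 0$ for the second,
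\begin{equation}\label{eq:sandwich}
\begin{split}
e^{AT} x \in \mathcal{S}(T)\ &\Longrightarrow\ T_M^*(x) \leq T \\
&\Longrightarrow\ (1-\mu) e^{AT} x \in \mathcal{S}(T).
\end{split}
\end{equation}

\textit{Time scales.} From an invertible submatrix of $B$ and the rational solution of $A^\top P + PA = -I$, we compute a polynomially bounded integer $\kappa$ with the following properties. The set $\mathcal{Y}$ contains the ball of radius $2^{-\kappa}$, the norms of $A$ and of the elements of $B\mathcal{U}$ are at most $2^\kappa$, and $\|e^{At}\| \leq 2^\kappa \exp(-2^{-\kappa} t)$ for $t \geq 0$. Let $s_0 := 3/(1-\mu)$. We can then compute powers of two $\theta_- < \theta_+ \leq T_+$, with polynomially bounded exponents, such that
\begin{itemize}
\item[(i)] $(e^{At} - I) B\mathcal{U} \subseteq \frac14 B\mathcal{U}$ for $0 \leq t \leq (1+s_0)\theta_-$,
\item[(ii)] $e^{At} \mathcal{D} \subseteq \mathcal{Y}$ for $t \geq \theta_+$,
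\item[(iii)] $16\, \theta_+ e^{At} \mathcal{D} \subseteq \frac34 \theta_- \mathcal{Y}$ for $t \geq T_+$.
\end{itemize}
For a power of two $T \in [\theta_-, T_+]$, polynomially many digits of $e^{AT}$ are obtained in polynomial time from a Taylor expansion and repeated squaring. Indeed, each squaring multiplies a small error by at most $2^{\kappa+2}$.

\textit{Reachable sets.} Comparing support functions, (i) gives $\frac34 \theta_- \mathcal{Y} \subseteq \mathcal{S}(\theta_-) \subseteq \frac54 \theta_- \mathcal{Y}$. We start from the zonotope $\hat{\mathcal{S}}(\theta_-) := \theta_- \mathcal{Y}$ and apply $J := \log_2(T_+/\theta_-)$ times the identity
\begin{equation*}
\mathcal{S}(2T) = \mathcal{S}(T) + e^{AT} \mathcal{S}(T).
\end{equation*}
At each step we round the generators and apply the sampling algorithm with $\epsilon = 1/(9J)$. All the sets $\mathcal{S}(T)$ involved contain the ball of radius $\frac34 \theta_- 2^{-\kappa}$. Thus, rounding to polynomially many digits also changes support functions by a factor at most $1+\epsilon$. Since $\frac43 (1+\epsilon)^{2J} < 2$, with probability at least $2/3$ we obtain zonotopes of polynomial size such that
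\begin{equation*}
\tfrac12 \mathcal{S}(T) \subseteq \hat{\mathcal{S}}(T) \subseteq 2 \mathcal{S}(T)
\end{equation*}
for all powers of two $T \in [\theta_-, T_+]$. Assume that this event occurs.

\textit{Tests.} Consider each power of two $\theta \in [\theta_-, \theta_+]$ and each $v = 2Cw$ with $w \in \{-1,1\}^p$, and let $x := \theta e^{A\theta} v$. For each power of two $T \in [\theta, T_+]$, compute a rational $\hat y \in e^{AT} x + \frac{1}{16} \mathcal{S}(T)$, and test by linear programming whether $\hat y \in \frac14 \hat{\mathcal{S}}(T)$.

If the test succeeds, then $e^{AT} x \in \mathcal{S}(T)$, so $T_M^*(x) \leq T$. The test does succeed whenever $16 e^{AT} x \in \mathcal{S}(T)$. By (iii) this holds for $T = T_+$. By \eqref{eq:sandwich} it also holds for $T \geq T_M^*\big( 16x/(1-\mu) \big)$, and by \eqref{eq:recovery} this reach time is at most $17 n K \theta / (1-\mu)$, where $K = 1/r_q$. The smallest successful time $\hat T$ is thus at most $34 n K \theta / (1-\mu)$. Let $\hat\sigma$ be the maximum of $s_0$ and of all the ratios $\hat T / \theta$. Then $\hat\sigma \leq 34 n K / (1-\mu)$.

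\textit{Output.} We have $T_M^*(\theta e^{A\theta} v) \leq \hat\sigma \theta$ for every power of two $\theta$ and every $v \in \mathcal{D}$. For $\theta \in [\theta_-, \theta_+]$, this follows from the tests and the convexity of $\mathcal{R}(\hat\sigma\theta)$. For $\theta > \theta_+$, it follows from (ii) and \eqref{eq:straight} with $s = 1$. For $\theta < \theta_-$, it follows from \eqref{eq:straight} with $s = s_0$, since (i) gives $e^{At} \mathcal{D} \subseteq 3B\mathcal{U} \subseteq s_0 \mathcal{Z}$ on the required interval.

Given $L > 0$ and $0 \leq t \leq L$, let $\theta$ be the power of two in $[L, 2L)$. Waiting for a time $\theta - t$ takes $L e^{At} v$ to $\theta e^{A\theta} (Lv/\theta)$, and $Lv/\theta \in \mathcal{D}$. Hence $\sigma \leq 2 + 2\hat\sigma$ by Proposition~\ref{prop:R}(c). Theorem~\ref{thm:main} gives $K \leq 3 + 2\hat\sigma \leq 71 n K / (1-\mu)$, and we return $\hat r := 1/(3 + 2\hat\sigma)$.
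\end{proof}

\subsection{Hardness of approximation}

We now show that the exponent of $n$ in Theorem~\ref{thm:algo} cannot be lowered, unless $\mathrm{NP} \subseteq \mathrm{BPP}$. Our systems lose a single actuator, for which they keep a spare of twice the strength.

\begin{proposition}\label{prop:criterion}
Let $C = c \in \mathbb{R}^n$ and $B = [2c\ \ Y]$, and define $g(\xi) := |c^\top \xi| + \|Y^\top \xi\|_1$. Then $\mathcal{R}(T)$ has the support function $\xi \mapsto \int_0^T g(e^{-A^\top t} \xi)\, dt$. For $1 \leq K < \infty$, we have $1/r_q \leq K$ if and only if, for all $\xi \in \mathbb{R}^n$ and $L > 0$,
\begin{equation}\label{eq:criterion}
2 \int_0^L |c^\top e^{-A^\top t} \xi|\, dt\ \leq\ \int_L^{KL} g(e^{-A^\top t} \xi)\, dt.
\end{equation}
\end{proposition}
\begin{proof}
The zonotope generated by $[c\ Y]$ is contained in $\mathcal{Z}$ and has support function $g$. By Proposition~\ref{prop:R}(a), the support function of $\mathcal{R}(T)$ is at least the stated integral. Conversely, against $w(t) = \sign(\xi^\top e^{-At} c)$, the equality $\xi^\top e^{-AT} x(T) = 0$ forces $\xi^\top x_0$ to be at most this integral. Finally, \eqref{eq:criterion} compares the support functions of $\mathcal{E}(L)$ and $\mathcal{R}\big((K-1)L\big)$ at $e^{-A^\top L} \xi$, so Theorem~\ref{thm:exact} concludes.
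\end{proof}

Our starting point is a gap version of zonotope containment, whose exact version is coNP-complete \cite{KA}. We include a proof for completeness. It uses a variant of the two-terminal gadget of \cite{CKR, GTW} for sparsest cut, followed by the usual amplification through tensor powers.

\begin{proposition}\label{prop:gap}
Fix $\Gamma > 1$. Given rational matrices $G$ and $H$ with $k$ rows such that $\|H^\top y\|_1 \geq \|y\|_1$ for all $y$, it is NP-hard to distinguish between the cases
\begin{itemize}
\item[(I)] $\|G^\top y\|_1 \leq \|H^\top y\|_1$ for all $y \in \mathbb{R}^k$,
\item[(II)] $\|G^\top y\|_1 \geq \Gamma \|H^\top y\|_1$ for some $y \neq 0$.
\end{itemize}
\end{proposition}
\begin{proof}
Consider a graph with edge set $E$ and no isolated vertex, and let $\chi$ be the largest fraction of its edges in a cut. There is an absolute constant $\delta > 0$ such that, given the graph and a rational $\chi_0 \in [0,1]$, it is NP-hard to distinguish $\chi \leq \chi_0$ from $\chi \geq \chi_0 + \delta$ \cite{Hastad}. With one variable $y_i$ per vertex and an extra variable $y_0$, define $G_0$ and $H_0$ by
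\begin{align*}
\|G_0^\top y\|_1 &= 4|E|\, |y_0| + 2 \textstyle\sum_{\{i,i'\} \in E} |y_i - y_{i'}|,\\
\|H_0^\top y\|_1 &= \textstyle\sum_i \deg(i) \big( |y_i - y_0| + |y_i + y_0| \big) \geq \|y\|_1.
\end{align*}
Let $y_i'$ be the projection of $y_i$ on $[-|y_0|, |y_0|]$, and $\Delta := 2 \sum_i \deg(i) |y_i - y_i'|$. Then $\|H_0^\top y\|_1 = 4|E|\,|y_0| + \Delta$. By convexity, $\sum_E |y_i' - y_{i'}'|$ is largest when every $y_i' = \pm y_0$. Hence $\|G_0^\top y\|_1 \leq 4(1+\chi)|E|\,|y_0| + \Delta$. The maximum of $\|G_0^\top y\|_1 / \|H_0^\top y\|_1$ is therefore $1+\chi$, attained at a maximum cut.

Inequalities between such $\ell_1$ norms pass to Kronecker powers, by applying them to one tensor index at a time. Kronecker powers of a maximizer give equality. It remains to take $G := \big( G_0/(1+\chi_0) \big)^{\otimes r}$ and $H := H_0^{\otimes r}$, with a constant $r$ such that $(1 + \delta/2)^r \geq \Gamma$.
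\end{proof}

We must convert this constant gap in amplitude into a nearly linear gap in time. The drift will act as a periodic delay line. The lost actuator combines the columns $G_1, \dots, G_q$ of $G$ at successive delays, while the other actuators repeat $H$ at all delays with harmonic weights.

Fix an integer $j \geq 8$ and let $\Gamma := 160 j$. Let $M$ be the least odd integer with $M \geq \max(k, 40q)$, and set
\begin{equation*}
\nu := M^j = 2N+1, \quad a := \frac{2\pi}{\nu}, \quad \beta := \frac{8}{\ln M}, \quad n := k\nu.
\end{equation*}
We identify $\xi \in \mathbb{R}^n$ with the $\nu$-periodic function $\xi(t) \in \mathbb{R}^k$ having these coefficients in the basis $1$, $\cos(alt)$, $\sin(alt)$, $1 \leq l \leq N$. Differentiation has the matrix $aS$, where $S$ is skew-symmetric with integer entries. With $A := a(S - I)$, we have $e^{-A^\top t} \xi = e^{at} \xi(\cdot + t)$. Let $\psi(t) := \|H^\top \xi(t)\|_1$ and
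\begin{equation*}
f(t) := \sum_{i=1}^q G_i^\top \xi(t - 40i), \quad \phi(t) := \beta \sum_{|l| \leq N} \frac{\psi(t-l)}{1+|l|}.
\end{equation*}
Define $c$ by $c^\top \xi = f(0)$. The columns of $Y$ represent the coordinates of the linear maps $\xi \mapsto \beta H^\top \xi(-l)/(1+|l|)$, so that $\|Y^\top \xi\|_1 = \phi(0)$. Then \eqref{eq:criterion} reads
\begin{equation}\label{eq:periodic}
2 \int_0^L e^{at} |f(t)|\, dt\ \leq\ \int_L^{KL} e^{at} \big( |f(t)| + \phi(t) \big)\, dt.
\end{equation}
Since $\ln M \leq \sum_{|l| \leq N} (1+|l|)^{-1} \leq 2 \ln \nu$, the integral $\Psi := \int_0^\nu \psi$ satisfies
\begin{equation}\label{eq:mass}
8 \Psi\ \leq\ \int_0^\nu \phi\ \leq\ 16 j\, \Psi.
\end{equation}

\begin{proposition}\label{prop:caseI}
In case (I), for all $\xi \in \mathbb{R}^n$ and $L > 0$,
\begin{equation*}
4 \int_0^L |f|\ \leq\ \int_L^{M^5 L} \phi.
\end{equation*}
\end{proposition}
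\begin{proof}
Assume first that $L \leq M^{-2}$. Trigonometric interpolation gives $\xi(t+h) = \sum_{|l| \leq N} D(h+l)\, \xi(t-l)$, with the Dirichlet kernel $D(h) := \sin(\pi h) / \big( \nu \sin(\pi h/\nu) \big)$. Let $\langle h \rangle$ be the distance from $h$ to $\nu \mathbb{Z}$. Then
\begin{equation*}
|D(h)| \leq \min\left( 1, \frac{1}{2 \langle h \rangle} \right) \leq \frac{3}{2(1 + \langle h \rangle)},
\end{equation*}
and $1 + |l| \leq (1 + \langle h+l \rangle)(1 + |h|)$ for $|l| \leq N$. It follows that $\psi(t+h) \leq \frac{3}{2\beta} (1+|h|) \phi(t)$. By (I), $|G_i^\top \xi| \leq \psi$, so for all $t, t' \in [0,M]$,
\begin{equation*}
|f(t')| \leq \frac{3q(1+2M)}{2\beta}\, \phi(t) \leq \frac{M^3}{8}\, \phi(t).
\end{equation*}
Integrating over $t \in [L, M^3 L] \subseteq [0,M]$ gives $\int_L^{M^3 L} \phi \geq 4L \max_{[0,L]} |f|$, which proves the claim.

Assume now that $L > M^{-2}$, and let $L' := L + M \leq 2M^3 L$. The interval $[L, M^5 L]$ has length at least $M^2 L'/4 \geq 3ML'$. By (I),
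\begin{equation*}
\int_0^L |f| \leq \sum_{i=1}^q \int_{-M}^L |G_i^\top \xi| \leq \int_{-M}^L \psi =: \Lambda.
\end{equation*}

If $ML' \leq N$, every integer $l \in [L', ML']$ appears in $\phi$ and satisfies $[-M, L] \subseteq [L - l,\, M^5 L - l]$. The sum of $(1+l)^{-1}$ over these integers is at least $\ln \frac{ML'+1}{L'+2} \geq \ln \frac{M}{2} \geq \frac12 \ln M$. Hence $\int_L^{M^5 L} \phi \geq 4\Lambda$.

If $ML' > N$, then $\nu \leq 3ML'$, so $\Lambda \leq (1 + L'/\nu) \Psi \leq 4ML' \Psi / \nu$. The interval $[L, M^5 L]$ is at least one period long, so it contains at least $M^2 L'/(8\nu)$ full periods. By \eqref{eq:mass}, $\int_L^{M^5 L} \phi \geq M^2 L' \Psi / \nu \geq 4\Lambda$.
\end{proof}

\begin{proposition}\label{prop:caseII}
In case (II), there is $\xi \in \mathbb{R}^n$ such that
\begin{equation*}
\int_0^{2M} |f| \geq 0.9, \quad \int_{2M}^\nu |f| \leq 0.1, \quad \int_0^\nu \phi \leq 0.1.
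\end{equation*}
\end{proposition}
\begin{proof}
Choose $y$ with $\|G^\top y\|_1 = 1$ and $\|H^\top y\|_1 \leq 1/\Gamma$. Let $\xi(t) := F(t) y$, with the Fej\'er kernel of degree $N$
\begin{equation*}
F(t) := \frac{\sin^2\big( \pi (N+1) t/\nu \big)}{\nu (N+1) \sin^2(\pi t/\nu)}.
\end{equation*}
It has integral $1$ over a period. Thus $\int_0^\nu |f| \leq 1$, and \eqref{eq:mass} gives $\int_0^\nu \phi \leq 16j/\Gamma = 0.1$.

For $0 < |t| \leq \nu/2$ we have $F(t) \leq 1/(2t^2)$, so at most $0.05$ of the mass of a period lies outside $[-20, 20]$. The intervals $[40i - 20, 40i + 20]$, $1 \leq i \leq q$, lie in $[0, 2M]$ and do not overlap. On the $i$th one we use
\begin{equation*}
|f(t)| \geq |G_i^\top y| F(t - 40i) - \sum_{i' \neq i} |G_{i'}^\top y| F(t - 40i').
\end{equation*}
Integrating and summing over $i$ gives $\int_0^{2M} |f| \geq 0.95 - 0.05$. The bound on $[2M, \nu]$ follows by subtraction.
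\end{proof}

\begin{theorem}\label{thm:hard}
For every $\varepsilon \in (0,1)$, it is NP-hard to compute a number $\hat r$ such that $\hat r \leq r_q \leq n^{1-\varepsilon} \hat r$. This holds even for $\frac12$-regular systems with $p = 1$ and $A + A^\top = -2I$.
\end{theorem}
\begin{proof}
Choose $j$ with $8/(j+1) \leq \varepsilon$. Our construction then has polynomial size, but we must make it rational. The discrete Parseval identity gives $\sum_{|l| \leq N} \|\xi(t-l)\|_2^2 \geq \|\xi\|_2^2$. Since $\|H^\top y\|_1 \geq \|y\|_1$, we deduce that $\phi(t) \geq \beta \|\xi\|_2 / \nu$ for all $t$.

Round $c$ and the columns of $Y$ so that the Euclidean norms of the errors sum to at most $\beta/(10\nu)$. Translations preserve $\|\xi\|_2$. Hence, in \eqref{eq:periodic}, $f$ and $\phi$ are replaced by functions $\tilde f$ and $\tilde\phi$ that differ from them by at most $0.1 \min \phi$. In particular the rounded $Y$ has rank $n$, so the system is $\frac12$-regular.

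In case (I), Proposition~\ref{prop:caseI} gives
\begin{equation*}
2 \int_0^L |\tilde f|\ \leq\ 0.7 \int_L^{M^5 L} \phi\ \leq\ \int_L^{M^5 L} \tilde\phi.
\end{equation*}
As $e^{at}$ is increasing, \eqref{eq:periodic} holds with $K = M^5$, so $1/r_q \leq M^5$.

In case (II), take $\xi$ from Proposition~\ref{prop:caseII}, $L = 2M$ and $KL = 1/a$. Each rounding error has integral at most $0.01$ over a period. The left side of \eqref{eq:periodic} is then at least $1.78$, and its right side is at most $0.22\, e < 1$. Thus $1/r_q > \nu/(4\pi M) \geq M^{j-2}$.

Since $n \leq M^{j+1}$, the two cases differ by a factor greater than $M^{j-7} \geq n^{1-\varepsilon}$. Finally, a change of time variable in \eqref{eq:criterion} shows that $r_q$ is unchanged when $A$ is replaced with the integer matrix $A/a = S - I$. A number $\hat r$ as in the statement would therefore distinguish the two cases of Proposition~\ref{prop:gap}.
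\end{proof}

\begin{remark}\label{rmk:sharp}
With no complexity assumption, the factor $n+1$ in \eqref{eq:main} is optimal up to a logarithm. Take the construction with $G = H = 1$, so that $M = 41$ and $n = \nu = 41^j$. By Propositions~\ref{prop:criterion} and \ref{prop:caseI}, $r_q \geq 41^{-5}$ for all $j$. For $\xi(t) = F(t+40)$ we have $f = F$ and $c^\top \xi > 1/2$, while \eqref{eq:mass} gives $\int_0^{1/a} e^{at} (|f| + \phi) \leq e(1 + 16j) < 50j$. By Proposition~\ref{prop:criterion}, $2\theta c \notin \mathcal{R}(1/a)$ for $\theta = 50j$. Hence $\sigma \geq n/(100\pi j)$, and $r_q (1+\sigma)$ is at least of order $n/\ln n$.
\end{remark}

\section{NUMERICAL RESULTS}\label{sec:results}

The example of \cite{BO} regulates the temperatures of three adjacent rooms. Each room has a solar actuator of $200\,$W and a door and window actuator of $300\,$W. A central unit of $350\,$W acts on all rooms at once. The inputs are unit bounded and, up to a positive factor that does not affect $\sigma_0$ or $\sigma_\infty$,
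\begin{equation*}
\bar B = \big[\, 200 I \ \ \ 300 I \ \ \ 350 \cdot \mathbf{1} \,\big].
\end{equation*}
The heat exchange matrix $A$ has nonnegative off-diagonal entries and nonpositive row sums. Therefore $e^{At}$ maps $[0,1]^3$ into itself for all $t \geq 0$, and we need nothing else about $A$.

Suppose that one actuator of power $\omega$ is lost. Then $C = \omega v$, where $v$ is a coordinate vector or $\mathbf{1}$. Let $\rho := 850 - 2\omega$. In a room $i$ served by the lost actuator, the others supply at most $850 - \omega$. Thus $z_i \leq \rho$ on $\mathcal{Z}$, and $\sigma_0 \geq 2\omega/\rho$.

Conversely, we check that $z \pm C \in B\mathcal{U}$ for every $z \in [0,\rho]^3$, which means that $[0,\rho]^3 \subseteq \mathcal{Z}$. If the central unit is lost, this holds because $B\mathcal{U} = [-500, 500]^3$ and $\rho = 150$. Otherwise, set the central unit to $350$ to produce $z + C$, and to $350 - 2\omega$ to produce $z - C$. In both cases the damaged room still needs a power in $[\omega - 350,\, 500 - \omega]$, and the other rooms need a power in $[-350, 500]$. Their remaining local actuators can supply these amounts.

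Hence $\rho e^{At} v \in \mathcal{Z}$ for all $t \geq 0$, and by symmetry $\sigma_\infty \leq 2\omega/\rho$. Theorem~\ref{thm:compare} gives the exact value $r_q = 1 - \omega/425$, reported in Table~\ref{tab:values}.

\begin{table}[htbp]
\centering
\caption{Exact quantitative resilience of the temperature control system.}
\label{tab:values}
\begin{tabular}{lccc}
Lost actuator & $\omega$ & $r_q$ & Worst slowdown \\ \hline
Solar, any room & $200$ & $9/17$ & $17/9 \approx 1.89$ \\
Door and window, any room & $300$ & $5/17$ & $17/5 = 3.40$ \\
Central unit & $350$ & $3/17$ & $17/3 \approx 5.67$
\end{tabular}
\end{table}

For the door and window of the first room, the interval $[0.097, 2.79]$ of \cite{BO} shrinks to the single value $5/17 \approx 0.294$. The guaranteed slowdown falls from $10.3$ to $3.4$, and a causal controller achieves it. The slowdowns $2.6$ and $4.7$ computed in \cite{BO} from one particular initial state are consistent with the last two rows.

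\section{CONCLUSION}

For linear systems with compact convex input sets whose remaining actuators can cancel the malfunction, we showed that recovery times from impulses of the lost actuators determine quantitative resilience within a factor $n+1$. For $\mu$-regular systems with fixed $\mu$ and $p$, a factor $O(n)$ is attainable in randomized polynomial time. A factor $n^{1-\varepsilon}$ is NP-hard already for $\mu = 1/2$ and $p = 1$.

Several questions remain open. We do not know whether the dependence of Theorem~\ref{thm:algo} on the margin can be removed, nor whether its running time can be made polynomial in $p$. A logarithm separates Theorem~\ref{thm:main} from Remark~\ref{rmk:sharp}. An extension to nonlinear systems would also require a substitute for the convexity of $\mathcal{R}(T)$, on which both of our bounds rely.

\begin{thebibliography}{99}

\bibitem{BO} J.-B. Bouvier and M. Ornik, ``Quantitative resilience of linear systems,'' arXiv:2201.12278, 2022.

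\bibitem{driftless} J.-B. Bouvier, K. Xu, and M. Ornik, ``Quantitative resilience of linear driftless systems,'' in \emph{SIAM Conference on Control and its Applications}, 2021. arXiv:2101.12063.

\bibitem{maximax} J.-B. Bouvier and M. Ornik, ``The maximax minimax quotient theorem,'' \emph{Journal of Optimization Theory and Applications}, 2022. arXiv:2104.15025.

\bibitem{integrators} J.-B. Bouvier, K. Xu, and M. Ornik, ``Quantitative resilience of generalized integrators,'' arXiv:2111.04163, 2021.

\bibitem{BO_journal} J.-B. Bouvier and M. Ornik, ``Resilience of linear systems to partial loss of control authority,'' \emph{Automatica}, 2023. arXiv:2209.08034.

\bibitem{networks} J.-B. Bouvier, S. P. Nandanoori, and M. Ornik, ``Losing control of your network? Try resilience theory,'' arXiv:2306.16588, 2023.

\bibitem{energetic} R. Padmanabhan and M. Ornik, ``Approximate energetic resilience of nonlinear systems under partial loss of control authority,'' arXiv:2502.07603, 2025.

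\bibitem{Hajek} O. H\'ajek, ``Duality for differential games and optimal control,'' \emph{Mathematical Systems Theory}, vol. 8, pp. 1--7, 1974.

\bibitem{BE} P. Borwein and T. Erd\'elyi, ``Pointwise Remez- and Nikolskii-type inequalities for exponential sums,'' \emph{Mathematische Annalen}, vol. 316, pp. 39--60, 2000.

\bibitem{LS} M. Langberg and L. J. Schulman, ``Universal $\varepsilon$-approximators for integrals,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2010.

\bibitem{DDHKM} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney, ``Sampling algorithms and coresets for $\ell_p$ regression,'' \emph{SIAM Journal on Computing}, vol. 38, pp. 2060--2078, 2009.

\bibitem{CP} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{ACM Symposium on Theory of Computing}, 2015. arXiv:1412.0588.

\bibitem{KA} A. Kulmburg and M. Althoff, ``On the co-NP-completeness of the zonotope containment problem,'' \emph{European Journal of Control}, vol. 62, pp. 84--91, 2021.

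\bibitem{CKR} E. Chlamtac, R. Krauthgamer, and P. Raghavendra, ``Approximating sparsest cut in graphs of bounded treewidth,'' arXiv:1006.3970, 2010.

\bibitem{GTW} A. Gupta, K. Talwar, and D. Witmer, ``Sparsest cut on bounded treewidth graphs: algorithms and hardness results,'' in \emph{ACM Symposium on Theory of Computing}, 2013. arXiv:1305.1347.

\bibitem{Hastad} J. H{\aa}stad, ``Some optimal inapproximability results,'' \emph{Journal of the ACM}, vol. 48, pp. 798--859, 2001.

\end{thebibliography}

\end{document}
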